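\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Nb}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\Gap}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\out}{out}

\begin{document}
\title{Momentum in Place of Prediction: Safe Control with Order-Optimal Average Suboptimality on Networks with Subexponential Growth and a Uniform Slater Margin}
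\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much optimality is lost when the program of a control barrier function (CBF) filter is never solved, and each subsystem does only a fixed amount of local work per sample. The setting is a nonlinear network on a fixed graph of subexponential growth, with smooth data, compact input sets, a strongly convex cost, and coupled convex constraints with a uniform Slater margin. No rank condition is imposed. A filter is designed that uses two gradient evaluations and three neighbor exchanges per sample, with no matrix inverse and no prediction term. For every sufficiently small sampling period $h$, it satisfies all constraints at all times. Under Lipschitz disturbances, its closed-loop optimality gap, averaged over time and subsystems, is $O(h)$ uniformly in the size of the network. In the worst case, no safe controller with a zero-order hold has a better order, even a centralized one with unlimited computation. For $\beta$-H\"older disturbances, $0\le\beta\le1$, the filter tuned to $\beta$ has average gap $O(h^{2(1+\beta)/(3+\beta)})$. This is the best size-independent order for controllers with a bounded number of exchanges per sample. Finally, if exponential growth of the graph is allowed at any rate, no deterministic controller of this kind can guarantee the constraints.
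\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afety} requirements are often enforced by an optimization problem placed inside the feedback loop. The control barrier function (CBF) method turns each requirement into an inequality on the input, and selects the admissible input closest to a nominal one \cite{ames}. The result is a quadratic program (QP), to which control Lyapunov function (CLF) conditions can be added. In a digital implementation the QP is tightened by a margin and solved again at every sample \cite{breeden}. For a large system with coupled constraints, this is a global computation that must fit into one sampling period.

Wang \emph{et al.} \cite{source} proposed to track the solution instead of recomputing it. They apply the prediction-correction interior point method \cite{fazlyab} to the CBF-QP and analyze the resulting continuous dynamics. Both of their laws use the inverse Hessian of the barrier objective and the time derivative of the data. In discrete time the barrier parameter is kept bounded, and a step may have to be rejected to preserve feasibility. They leave open how to remove the inverse while retaining the guarantees. Behind this lies a quantitative question. If the work per subsystem and per sample is fixed, and no constraint may ever be violated, how large must the optimality gap be in terms of the sampling period $h$?

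Two lines of work come close to this question. In time-varying optimization, prediction-correction methods \cite{simonetto16,simonetto17} and the first-order bounds of \cite{madden} concern smooth costs of fixed conditioning, on a fixed feasible set. Kamijima \emph{et al.} \cite{kamijima} recently obtained a gap of $O(h^{2/3})$ in every round with an accelerated method, without strong convexity and again on a fixed set with an available projection. A CBF-QP has a moving feasible set, and projecting onto that set is the problem itself. Its solution can also fail to be Lipschitz under Slater's condition \cite{robinson,regularity}. In safe control, violation-free distributed methods \cite{liu,tan} solve local programs while reallocating the coupled constraints; see also \cite{navigation,allocation}. The rates in \cite{liu} concern a fixed problem whose local constraint matrices have full row rank. Time-scale separation is used in \cite{dallanese} for filters with a closed form, and in \cite{digregorio} for a differentiable optimizer and a uniformly exponentially stable solver. Exponential decay of sensitivity along a graph, the usual basis for size-independent guarantees, is obtained under linear independence of the active constraints \cite{shin}.

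In this paper the question is answered for smooth strongly convex programs with compact input sets and a uniform Slater margin, on fixed graphs of subexponential growth. The contributions are the following.
\begin{enumerate}
\item An inverse-free filter with three neighbor exchanges per sample is designed. It satisfies every constraint, also between samples, once $h$ is below a threshold that does not depend on the size of the network. No backup controller has to be supplied.
\item For Lipschitz disturbances, the closed-loop optimality gap averaged over time and subsystems is shown to be $O(h)$, uniformly in the size of the network. The zero-order hold (ZOH) alone forces this order in the worst case. No prediction term is needed, because momentum cancels the first-order drift of the problem.
\item For $\beta$-H\"older disturbances, the best size-independent average gap of local controllers is shown to be of order $h^{2(1+\beta)/(3+\beta)}$. The lower bound allows unlimited local computation. It is also shown that the growth condition cannot be relaxed to any exponential rate.
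\end{enumerate}

Several ingredients are classical: the smoothing of an exact penalty \cite{nesterov}, the accelerated iteration and its estimate for a fixed cost \cite{auslender,acceleration}, the use of a Slater point to bound multipliers \cite{nedic} or to restore feasibility, and the semiconvexity of value functions \cite{rockafellar}. Lower bounds from delays along a path appear in \cite{scaman}. The roles of bounded growth and large girth were identified for static local linear programming in \cite{floreen}. The new steps are the drift cancellation in Lemma~\ref{lem:recursion}, its use in closed loop, and a feasibility repair that is local and has no delay.

\emph{Notations.} For a vector with one block $v_i$ per node, $\norm{v}$ is the Euclidean norm, $\norm{v}_1=\sum_i\norm{v_i}$ and $\norm{v}_\infty=\max_i\norm{v_i}$. The projection onto $\U$ is $\Pi_\U$, and $s_+=\max\{s,0\}$. Superscripts on sequences denote samples, and $\delta s^k=s^k-s^{k-1}$. The long-run average of a signal is $[s]_{\rm av}=\limsup_{T\to\infty}T^{-1}\int_0^Ts(t)\,dt$.

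\section{Problem Formulation}
Consider $N$ subsystems on the nodes of a connected undirected graph. Let $\Nb_i$ consist of node $i$ and its neighbors. The dynamics are
\begin{equation}
\dot x_i=f_i(x)+g_i(x)u_i+d_i(t),\qquad u_i\in\U_i,\quad t\ge0,\label{eq:system}
\end{equation}
where $f_i$ and $g_i$ depend only on the states in $\Nb_i$, and $d_i$ is an unknown disturbance. Moving references and obstacles can be included in the state. Let $\U=\prod_i\U_i$. The controller reads $x^k=x(kh)$ and applies $u(t)=u^k$ on $[kh,(k+1)h)$.

\subsection{CBF-CLF Method}
The ideal filter is
\begin{equation}
u^*(x)=\arg\min_{u\in\U}\ J(x,u)\triangleq\sum_{i=1}^NJ_i(x,u_i)
\qquad\text{s.t.}\quad c_i(x,u)\le0,\quad i=1,\dots,N,\label{eq:program}
\end{equation}
with optimal value $J^*(x)$. The functions $J_i$ and $c_i$ are continuously differentiable and involve only variables of the nodes in $\Nb_i$.

In the CBF-QP, $J_i=\norm{u_i-u_{{\rm ref},i}(x)}^2$, and $c_i\le0$ ensures $\dot b_i+\alpha b_i\ge0$ for a barrier function $b_i$, with an allowance for the disturbance if needed. A CLF condition is included by treating its slack, restricted to a compact interval, as an input. Nodes without state or input are allowed, so one constraint per node is no restriction. In particular, a single system with $p$ constraints, as in \cite{source}, corresponds to the complete graph on $p$ nodes.

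\begin{definition}[Safety and Performance]
An input with values in $\U$ is \emph{safe} if $c_i(x(t),u(t))\le0$ for all $i$ and all $t\ge0$. Its gap and squared error per node are
\begin{equation*}
\Gap(t)=\frac{J(x(t),u(t))-J^*(x(t))}{N},\qquad
\Err(t)=\frac{\norm{u(t)-u^*(x(t))}^2}{N}.
\end{equation*}
Both are evaluated along the trajectory that this input produces.
\end{definition}

\begin{assumption}[Subexponential Growth]\label{as:growth}
Every ball of radius $r$ in the graph has at most $\nu(r)$ nodes, where $\nu(r)^{1/r}\to1$ as $r\to\infty$.
\end{assumption}

\begin{assumption}[Convexity and Smoothness]\label{as:smooth}
There are $L\ge2$ and $\beta\in[0,1]$ such that the following hold for every $i$.
\begin{enumerate}
\item $\U_i$ is nonempty, compact and convex, with diameter at most $L$.
\item $J_i(x,u_i)-\norm{u_i}^2$ and $c_i(x,u)$ are convex in $u\in\U$.
\item The maps $f_i+g_iu_i$, $\nabla J_i$ and $\nabla c_i$ are bounded by $L$ and are $L$-Lipschitz in $(x,u)$, for all $x$ and all $u\in\U$. The gradients are taken in $(x,u)$.
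\item $d_i$ is measurable, $\norm{d_i(t)}\le L$, and $\norm{d_i(t)-d_i(s)}\le L|t-s|^\beta$ for $t\ne s$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Uniform Slater Margin]\label{as:slater}
There are $\sigma\in(0,1]$ and a set $\X\ni x(0)$ such that every $x\in\X$ admits $\hat u\in\U$ with $c_i(x,\hat u)\le-\sigma$ for all $i$. If an input with values in $\U$ satisfies all constraints on $[0,t)$, then $x(t)\in\X$.
\end{assumption}

The last sentence is the invariance property provided by valid CBFs. Strong convexity gives $\Err(t)\le\Gap(t)$ for every safe input. Throughout, $C$ denotes constants that depend only on $(L,\sigma,\nu)$.

\begin{remark}
Chains, lattices and all families of polynomial growth satisfy Assumption~\ref{as:growth} with one function $\nu$. For a single network with compact $\X$, the margin in Assumption~\ref{as:slater} is just Slater's condition. For a family of networks, a common $\sigma$ is a real restriction. The point $\hat u$ need not be known, and the active constraints may be linearly dependent.
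\end{remark}

\subsection{Smoothed Exact Penalty}
A momentum iteration can overshoot the feasible set, where a logarithmic barrier is undefined. A penalty is therefore used. Set
\begin{equation}
\begin{gathered}
\Delta=\nu(1),\qquad H=\Delta L^2,\qquad \rho=\Big(1+\frac{\sigma}{16H}\Big)^{-1/2},\qquad
\Gamma=\sum_{r\ge0}\nu(r)\rho^r,\\
\Lambda=1+\frac{4L^2\Gamma}{\sigma},\qquad G=L+\Delta\Lambda L .
\end{gathered}\label{eq:constants}
\end{equation}
The series converges by Assumption~\ref{as:growth}. For $\mu>0$ define
\begin{equation*}
\psi_\mu(s)=\max_{0\le\lambda\le\Lambda}\Big(\lambda s-\frac\mu2\lambda^2\Big),
\qquad\psi_\mu'(s)=\min\{\Lambda,s_+/\mu\}.
\end{equation*}
This function is convex and nonnegative, vanishes for $s\le0$, and is at least $\Lambda s_+-\mu\Lambda^2/2$.

The filter has one tuning parameter, an integer $n$. With $a=1/n$, $\mu=4Ha^2$ and $\bar\mu=\sigma/(4\Lambda)$, let
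\begin{equation*}
F(x,u)=J(x,u)+\sum_i\psi_\mu\big(c_i(x,u)\big),\qquad
\bar F(x,u)=J(x,u)+\sum_i\psi_{\bar\mu}\big(c_i(x,u)+\sigma/2\big).
\end{equation*}
The function $F$ approximates \eqref{eq:program} closely and is ill-conditioned for large $n$. The function $\bar F$ has fixed conditioning, and its minimizer will be shown to be strictly feasible.

\section{Main Results}
\subsection{Momentum-Based Safe Controller Design}
The filter has three parts. The first is one accelerated gradient step on $F$ per sample. From any $y^0=z^0\in\U$, for $k\ge1$,
\begin{equation}
\begin{aligned}
v^k&=(1-a)y^{k-1}+az^{k-1},\\
z^k&=\Pi_\U\big[(1-a)z^{k-1}+av^k-a\nabla_uF(x^k,v^k)\big],\\
y^k&=(1-a)y^{k-1}+az^k .
\end{aligned}\label{eq:momentum}
\end{equation}

The second is one plain gradient step on $\bar F$, which maintains a backup input:
\begin{equation}
\bar y^k=\Pi_\U\big[\bar y^{k-1}-\gamma\nabla_u\bar F(x^k,\bar y^{k-1})\big],\qquad
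\gamma=\frac{2}{(G+H/\bar\mu)^2}.\label{eq:backup}
\end{equation}
It starts from any $\bar y^{-r_0}\in\U$, with $x^k=x^0$ for $k<0$. Thus $r_0$ steps are taken at the initial state before the loop is closed.

The third part mixes the two inputs. Let $e_i^k=c_i(x^k,y^k)$, $\kappa=\rho/(1-\rho)\ge1$ and $B=4H+\Delta L(2L+G+L^2)$. Set $\theta_i^0=1$ and, for $k\ge1$,
\begin{align}
A_i^k&=\min\Big\{1,\ \frac{16}{\sigma}\Big((e_i^k)_++\kappa|\delta e_i^k|+\kappa(\kappa+1)Ba^2\Big)\Big\},\label{eq:alarm}\\
\theta_i^k&=\max\Big\{A_i^k,\ \rho\max_{j\in\Nb_i}\theta_j^{k-1}\Big\}.\label{eq:weight}
\end{align}
The applied input is
\begin{equation}
u_i^k=(1-\theta_i^k)y_i^k+\theta_i^k\bar y_i^k,\qquad k\ge0.\label{eq:input}
\end{equation}

\begin{remark}[Local Mixing]
A common weight would require a global maximum, and one violation would then degrade every node. Local weights can restore a coupled constraint when neighboring weights are nearly equal. The last two terms in \eqref{eq:alarm} ensure that $A_i^k$ grows by at most the factor $1/\rho$ per sample. This is slow enough for \eqref{eq:weight}, which travels one edge per sample, to keep neighboring weights close.
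\end{remark}

\subsection{Safety and Suboptimality Analysis}
The guarantees of the filter are stated next. The two theorems are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Safety]\label{thm:safety}
Let Assumptions~\ref{as:growth}--\ref{as:slater} hold. There are integers $r_0$ and $n_0$, depending only on $(L,\sigma,\nu)$, such that the input generated by \eqref{eq:momentum}--\eqref{eq:input} is safe whenever
\begin{equation}
n_0\le n\le h^{-1/2}.\label{eq:range}
\end{equation}
In particular, $x(t)\in\X$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Suboptimality]\label{thm:gap}
Under the conditions of Theorem~\ref{thm:safety}, let $\tau=nh$ and $\varepsilon=n^{-2}+\tau^{1+\beta}$. For all $t\ge0$ and $T>0$, the closed loop satisfies
\begin{equation}
\int_t^{t+T}\Err(s)\,ds\le\int_t^{t+T}\Gap(s)\,ds\le C\Big(\varepsilon T+h+\tau e^{-t/(2\tau)}\Big),\label{eq:main}
\end{equation}
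where $C$ depends only on $(L,\sigma,\nu)$.
\end{theorem}

The choice $n=\lfloor h^{-(1+\beta)/(3+\beta)}\rfloor$ satisfies \eqref{eq:range} for $h\le n_0^{-3}$, and gives $\tau^{1+\beta}\le n^{-2}\le4h^{2(1+\beta)/(3+\beta)}$. This yields the following rate.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:growth}--\ref{as:slater} hold and $h\le n_0^{-3}$. With this choice of $n$, the filter is safe and
\begin{equation*}
[\Err]_{\rm av}\le[\Gap]_{\rm av}\le Ch^{2(1+\beta)/(3+\beta)}
\end{equation*}
for every $N$. The bound is $Ch$ for Lipschitz or absent disturbances, and $Ch^{2/3}$ for bounded measurable ones.
\end{corollary}

\begin{remark}[Momentum as Prediction]
Informally, \eqref{eq:momentum} has a memory of $n$ samples, during which the constraints move by order $\tau$. Charging this motion as an error gives $n^{-2}+\tau$, which is at best of order $h^{2/3}$. The same balance appears in \cite{kamijima}. The proof of Theorem~\ref{thm:gap} instead compares $z^k$ with the minimizers of about $n$ samples \emph{later}. The weights $1-a$ and $a$ then balance one step of past motion against $n-1$ steps of future motion. Only changes of the velocity of the state remain. These depend on the input itself, but the dependence can be absorbed without a small-gain condition.
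\end{remark}

\subsection{Online Implementation and Its Limits}
Each sample takes three exchanges between neighbors, whose duration is neglected.
\begin{enumerate}
\item Node $j$ sends $x_j^k$, $v_j^k$, $\bar y_j^{k-1}$ and $\theta_j^{k-1}$.
\item Node $i$ returns to each $j\in\Nb_i$ the $u_j$-gradients of its two penalty terms. Every node then performs \eqref{eq:momentum} and \eqref{eq:backup}.
\item Node $j$ sends $y_j^k$. Every node then evaluates \eqref{eq:alarm}--\eqref{eq:input}.
\end{enumerate}
The projections are onto the sets $\U_i$, and are saturations when these are boxes. The filter belongs to the following class with $R=3$.

\begin{definition}[Local Controller]
Let $R\ge1$ be an integer. A controller is \emph{$R$-local} if each $u_i^k\in\U_i$ is a deterministic function of $x^0$ and of the samples $x_j^l$ with $0\le l\le k$ and $\dist(i,j)\le R(k-l+1)$. This function may depend on the graph and the model in any way, but not on the disturbance.
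\end{definition}

Computation, memory and message length are unrestricted in this definition.

\begin{theorem}[Limits]\label{thm:limits}
The following hold for problems \eqref{eq:program} that are QPs.
\begin{enumerate}
\item[(i)] There is a one-node problem with $d=0$, satisfying the assumptions with $L=8$ and $\sigma=1$, on which every safe ZOH input with $h\le1/2$ has $[\Gap]_{\rm av}\ge h/(4\pi)$.
\item[(ii)] For every $\beta\in[0,1]$, $R$ and $h\le R^{-2}$, there is a problem on a path with the following property. For every $R$-local controller there is a disturbance for which the assumptions hold with $L=5$, $\sigma=1/2$, $\nu(r)=2r+1$, and
\begin{equation*}
[\Err]_{\rm av}\ge c_0(h/R)^{2(1+\beta)/(3+\beta)},
\end{equation*}
where $c_0>0$ is an absolute constant.
\item[(iii)] For every integer $M\ge1$, every $R$ and every $h>0$, there is a problem on a graph whose balls of radius $r$ have at most $12M2^{r/M}$ nodes, with the following property. Every $R$-local controller is unsafe for some disturbance for which Assumptions~\ref{as:smooth} and \ref{as:slater} hold with $\beta=1$, $\sigma=1/(4M)$ and an absolute constant $L$.
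\end{enumerate}
\end{theorem}

By (i), for $\beta=1$ neither an exact solver nor global communication improves the worst-case order of the gap in Corollary~\ref{cor:rate}. By (ii), the corollary has the best size-independent order among local controllers for every $\beta$, both for the gap and for the squared error. By (iii), Theorem~\ref{thm:safety} has no analogue for any exponential growth rate.

\section{Examples}
Three analytical examples establish Theorem~\ref{thm:limits}. Their derivations are given in Appendix~\ref{app:examples}.

\emph{Example 1 (Cost of the hold).} Take one node with $\dot x=1$, $x(0)=0$, $\U=[-2,2]$, $J=(u+2)^2$ and $c=\sin x-u$. The ideal input is $\sin t$. A held input must dominate it over a whole sampling interval.

\emph{Example 2 (Cost of locality).} Take a path with $N=4m$ nodes. Node $i$ has a scalar state with $\dot x_i=d_i$, $x_i(0)=0$, and an input $u_i=(q_i,s_i)\in[-1,1]\times[0,1]$. Let
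\begin{equation*}
J_i=(q_i-\hat q_i)^2+(s_i+1)^2,\qquad c_i=q_{i+1}-q_i-x_i-s_i\quad(i<N),\qquad c_N=-1,
\end{equation*}
where $\hat q_1=-1/2$, $\hat q_N=1/2$, and $\hat q_i=0$ otherwise. The nominal inputs pull the ends apart, so every link is active near $x=0$. A change of order $m^{-2}$ in the states of the last quarter then moves the optimal inputs of the first quarter by order $m^{-1}$, before any message can arrive.

\emph{Example 3 (Exponential growth).} Take a connected $3$-regular graph of large girth, which exists by \cite{erdos}, and replace each edge by a path of $M$ edges. Orient the edges arbitrarily. Each carries a flow in $[-1,1]$, which is an input of its tail. With $\out_i(u)$ the net outflow of node $i$, let
\begin{equation*}
\dot x_i=d_i,\qquad x_i(0)=-4,\qquad J=\norm{u}^2,\qquad c_i=x_i-\out_i(u).
\end{equation*}
All nodes of a large tree-like region can have positive outflow, but all nodes of the graph cannot. A local controller cannot distinguish the two situations.

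\section{Conclusion}
For smooth strongly convex safety filters with a uniform Slater margin on graphs of subexponential growth, a fixed amount of local first-order work per sample gives exact constraint satisfaction for small $h$. Under Lipschitz disturbances it also gives the average gap $O(h)$, which is the worst-case limit of any ZOH controller. The inverse Hessian and the prediction term can therefore both be removed without loss in this order. For rougher disturbances, the best order attainable by local controllers has been determined.

Safety holds at every node and time, whereas the optimality bounds are averages and do not compare the state with that of the ideal closed loop. The constants are conservative, and the filter has not been tested numerically. Time-varying graphs and measurement noise are not covered.

\appendices
\section{Detailed Derivations of the Examples}\label{app:examples}
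\subsection{Example 1 and Theorem~\ref{thm:limits}(i)}
The assumptions hold with $\X=\mathbb R$ and $\hat u=2$. A safe input has
$\Gap=(u-\sin t)(u+\sin t+4)\ge2(u-\sin t)$.
Consider a sampling interval on which $\cos t\ge1/2$. Safety and continuity give $u^k\ge\sin((k+1)h)$, so $\Gap(t)\ge(k+1)h-t$. The integral of $\Gap$ over this interval is at least $h^2/2$. Each arc on which $\cos t\ge1/2$ contains at least $2\pi/(3h)-2\ge1/h$ such intervals, and there is one arc per period. Hence $[\Gap]_{\rm av}\ge h/(4\pi)$.

\subsection{Example 2 and Theorem~\ref{thm:limits}(ii)}
Let $m=\lceil(R/h)^{(1+\beta)/(3+\beta)}\rceil$ and $\tau_0=mh/R$. Then $\tau_0^{1+\beta}\ge m^{-2}$. Since $h\le R^{-2}$, also $m\ge R$, so $\tau_0\ge h$. Given signs $\varsigma_0,\varsigma_1,\ldots\in\{-1,1\}$, set
\begin{equation*}
\xi(t)=\frac{\varsigma_{\lfloor t/\tau_0\rfloor}}{8m^2}\sin^2\frac{\pi t}{\tau_0}.
\end{equation*}
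Let $x_i=\xi$ for $i\ge3m$, and $x_i=0$ otherwise. The disturbance $\dot\xi$ is continuous, is bounded by $\pi/(8m^2\tau_0)\le\pi/8$, and satisfies
\begin{equation*}
|\dot\xi(t)-\dot\xi(s)|\le\frac{\pi^2}{4m^2\tau_0}\min\Big\{1,\frac{|t-s|}{\tau_0}\Big\}\le\frac{\pi^2}{4}|t-s|^\beta .
\end{equation*}
The assumptions hold with $\X=\{\norm{x}_\infty\le1/2\}$ and $\hat u_i=(0,1)$.

The optimal input is
\begin{equation*}
s_i^*=0,\qquad q_i^*=\xi\cdot\Big((i-3m)_+-\frac{m+1}{8}\Big).
\end{equation*}
Indeed, the constraints with $i<N$ are active, $\sum_iq_i^*=0$, and $|q_i^*|\le m|\xi|\le1/(8m)$. Put $\lambda_i=1+2\sum_{j\le i}q_j^*\in[0,2]$ for $1\le i<N$, and $\lambda_0=\lambda_N=0$. Then $2(q_i^*-\hat q_i)+\lambda_{i-1}-\lambda_i=0$, and the derivative of the Lagrangian in $s_i$ at $s_i=0$ is $2-\lambda_i\ge0$. These are the optimality conditions.

Let $i\le m$ and $t\in[kh,(k+1)h)$. A sample $x_j^l$ with $j\ge3m$ is available to node $i$ only if $2m\le R(k-l+1)$, which implies $lh\le t+h-2\tau_0\le t-\tau_0$. Therefore $q_i(t)$ does not depend on the current sign $\varsigma_{\lfloor t/\tau_0\rfloor}$. For independent uniform signs,
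\begin{equation*}
\mathbb E\,\Err(t)\ge\frac{m}{N}\cdot\frac{(m+1)^2}{64}\,\xi(t)^2\ge\frac{\sin^4(\pi t/\tau_0)}{2^{14}m^2}.
\end{equation*}
Since $\Err$ is bounded, the reverse Fatou lemma gives $\mathbb E[\Err]_{\rm av}\ge3\cdot2^{-17}m^{-2}$. Some sign sequence attains at least this value. The claim follows from $m\le2(R/h)^{(1+\beta)/(3+\beta)}$.

\subsection{Example 3 and Theorem~\ref{thm:limits}(iii)}
A ball of radius $r$ around a node of degree three has at most $3M2^{\lceil r/M\rceil}$ nodes. Every node is within distance $M$ of such a node, which gives the stated growth bound.

Let $\sigma=1/(4M)$, and let $\X$ be the set of states that admit an input with margin $\sigma$. Fix a smooth nondecreasing profile that rises from $-4$ to $\sigma$ on $[0,1]$ and is constant afterwards, with first and second derivatives bounded by an absolute constant. For a set $W$ of nodes, let $d^W$ make the states in $W$ follow this profile and leave the others at $-4$.

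First evaluate the controller on the samples produced when $W$ contains all nodes. Since $\sum_i\out_i=0$, some node $o$ has $\out_o(u(1))\le0$. This outflow depends only on $x^0$ and on the states within distance $r=R(\lfloor1/h\rfloor+1)+1$ of $o$. Choose a node $o'$ of degree three within distance $M$ of $o$, and now let $W$ be the ball of radius $r+M$ around $o'$. Under $d^W$ the outflow at $o$ is unchanged, so $c_o(x(1),u(1))\ge\sigma>0$.

It remains to show that $x(t)\in\X$ under this $d^W$. Choose the girth so large that all balls of radius $r+M+1$ are trees. Along each edge from distance $s$ to distance $s+1$ from $o'$, with $0\le s\le r+M$, send the outward flow
\begin{equation*}
\frac12+\frac{s\bmod M}{2M},
\end{equation*}
and send zero elsewhere. The outflow is $3/2$ at $o'$, and $1/(2M)=2\sigma$ at every other node of $W$. Outside $W$ it is at least $-3$. Thus all constraints hold with margin $\sigma$ at all times.

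\section{Proofs of Main Results}\label{app:proofs}
Condition \eqref{eq:range} gives
\begin{equation}
h=a\tau\le a^2\le\varepsilon,\qquad n\tau\le1,\qquad\tau^2\le\tau^{1+\beta}\le\varepsilon.\label{eq:scales}
\end{equation}
Take $n_0\ge2$ so large that $Ga^2\le1/4$ and $2Hh\le\sigma/16$. It is enlarged once more in Lemma~\ref{lem:backup}. All iterates lie in $\U$, the closed loop is defined for all time, and
\begin{equation}
\norm{x(t)-x(s)}_\infty\le2L|t-s|.\label{eq:speed}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:safety}}
Four lemmas are needed. It is essential in the first that the constant in \eqref{eq:joint} does not depend on $\mu$.

\begin{lemma}\label{lem:basic}
For all $x$ and all $u\in\U$, $\norm{\nabla_uF}_\infty\le G$ and $\norm{\nabla_xF}_\infty\le C$. The gradients $\nabla_uF$ and $\nabla_u\bar F$ are Lipschitz in $u$ with constants $G+H/\mu$ and $G+H/\bar\mu$. For all $x,x'$ and all $u,u'\in\U$,
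\begin{equation}
\begin{aligned}
F(x',u')\ge{}&F(x,u)+\ip{\nabla_uF(x,u)}{u'-u}+\ip{\nabla_xF(x,u)}{x'-x}\\
&+\tfrac12\norm{u'-u}^2-C\norm{x'-x}^2 .
\end{aligned}\label{eq:joint}
\end{equation}
\end{lemma}

\emph{Proof.} Each block occurs in at most $\Delta$ of the $c_i$ and at most $\Delta$ of the $J_i$, and $0\le\psi_\mu'\le\Lambda$. This gives the gradient bounds. Write $\tilde x=x'-x$ and $\tilde u=u'-u$. At fixed $x$, the change of $\psi_\mu'(c_i)\nabla_uc_i$ is supported on $\Nb_i$ and has norm at most $(\Lambda L+L^2/\mu)\norm{\tilde u_{\Nb_i}}$. Vectors $\phi_i$ supported on $\Nb_i$ satisfy $\norm{\sum_i\phi_i}^2\le\Delta\sum_i\norm{\phi_i}^2$, and $\sum_i\norm{\tilde u_{\Nb_i}}^2\le\Delta\norm{\tilde u}^2$. Adding the contribution $L$ of $J$ gives the Lipschitz constant. The same argument applies to $\bar F$.

Convexity of $c_i(x',\cdot)$ and Lipschitz continuity of $\nabla c_i$ give
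\begin{equation*}
c_i(x',u')\ge c_i(x,u)+\ip{\nabla c_i(x,u)}{(\tilde x,\tilde u)}
-\tfrac L2\norm{\tilde x_{\Nb_i}}^2-L\norm{\tilde x_{\Nb_i}}\norm{\tilde u_{\Nb_i}}.
\end{equation*}
The same holds for $J_i$, with $\norm{\tilde u_i}^2$ added on the right. Use $\psi_\mu(s')\ge\psi_\mu(s)+\psi_\mu'(s)(s'-s)$ and sum over $i$. The remainder beyond the linear terms is at least
$\norm{\tilde u}^2-(1+\Lambda)L\Delta(\frac12\norm{\tilde x}^2+\norm{\tilde x}\norm{\tilde u})$.
Young's inequality gives \eqref{eq:joint}. \hfill$\square$

\begin{lemma}\label{lem:multiplier}
Let $x\in\X$, $u\in\U$ and $\lambda\ge0$. Suppose that $u$ minimizes $J(x,\cdot)+\sum_i\lambda_ic_i(x,\cdot)$ over $\U$, and that $c_i(x,u)\ge-\sigma/2$ whenever $\lambda_i>0$. Then $\lambda_i\le\Lambda-1$ for every $i$.
\end{lemma}

\emph{Proof.} Fix a node $o$. Put $\chi_j=\rho^{\dist(o,j)}$ and $\tilde u_j=\chi_j(\hat u_j-u_j)$, so that $u+\tilde u\in\U$. For $j\in\Nb_i$ one has $|\chi_j-\chi_i|\le(\rho^{-1}-1)\chi_i$. If $\lambda_i>0$, convexity therefore gives
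\begin{equation*}
\ip{\nabla_uc_i}{\tilde u}\le\chi_i\big(c_i(x,\hat u)-c_i(x,u)\big)+H(\rho^{-1}-1)\chi_i\le-\frac\sigma4\chi_i .
\end{equation*}
Also $\ip{\nabla_uJ}{\tilde u}\le L^2\sum_j\chi_j\le L^2\Gamma$. First-order optimality yields $\frac\sigma4\sum_i\lambda_i\chi_i\le L^2\Gamma$. Since $\chi_o=1$, it follows that $\lambda_o\le\Lambda-1$. \hfill$\square$

\begin{lemma}\label{lem:backup}
For suitable $r_0$ and $n_0$, if $k\ge0$ and $x^k\in\X$, then $c_i(x^k,\bar y^k)\le-\sigma/8$ for all $i$.
\end{lemma}

\emph{Proof.} Let $\bar p$ minimize $\bar F(x^k,\cdot)$ over $\U$. Lemma~\ref{lem:multiplier} applies to $\bar p$ with $\lambda_i=\psi_{\bar\mu}'(c_i(x^k,\bar p)+\sigma/2)$. Hence $\lambda_i<\Lambda$, and so $c_i(x^k,\bar p)\le-\sigma/2+\bar\mu\Lambda=-\sigma/4$. It suffices to show $\norm{\bar y^k-\bar p}_\infty\le\sigma/(8\Delta L)$.

Write \eqref{eq:backup} as $\bar y^l=\mathcal T_l(\bar y^{l-1})$. The gradient $\nabla_u\bar F$ is $2$-strongly monotone, so Lemma~\ref{lem:basic} shows that $\mathcal T_l$ is a Euclidean contraction with factor $\zeta=\sqrt{1-2\gamma}<1$. Block $i$ of $\mathcal T_l(u)$ depends only on blocks of $u$ within distance $2$ of $i$.

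Let $\mathcal S_j=\mathcal T_k\circ\dots\circ\mathcal T_{k-j+1}$, with $\mathcal S_0$ the identity. To compare block $i$ of $\mathcal S_j(u)$ and $\mathcal S_j(u')$, one may replace $u'$ by $u$ outside the ball of radius $2j$ around $i$. Thus $\mathcal S_j$ is Lipschitz in $\norm{\cdot}_\infty$ with constant $K_j=\zeta^j\sqrt{\nu(2j)}$. Assumption~\ref{as:growth} gives $\sum_jjK_j<\infty$.

Since $\mathcal T_k(\bar p)=\bar p$ and $\bar\mu$ is fixed, \eqref{eq:speed} gives $\norm{\mathcal T_{k-j}(\bar p)-\bar p}_\infty\le Cjh$. The identity
\begin{equation*}
\bar y^k-\bar p=\mathcal S_{r_0}(\bar y^{k-r_0})-\mathcal S_{r_0}(\bar p)
+\sum_{j=0}^{r_0-1}\big[\mathcal S_j(\mathcal T_{k-j}(\bar p))-\mathcal S_j(\bar p)\big]
\end{equation*}
then yields $\norm{\bar y^k-\bar p}_\infty\le LK_{r_0}+Ch$. As $K_{r_0}\to0$ and $h\le n_0^{-2}$, this is small enough for large $r_0$ and $n_0$. \hfill$\square$

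\begin{lemma}\label{lem:weights}
For $k\ge0$ and $j\in\Nb_i$, $|\theta_j^k-\theta_i^k|\le\frac{\sigma}{16H}\theta_i^k$.
\end{lemma}

\emph{Proof.} The projection is nonexpansive on each block, so \eqref{eq:momentum} gives $\norm{\delta z^k}_\infty\le a(L+G)$. Also $\delta y^k=a(z^k-y^{k-1})$, so $\norm{\delta y^k}_\infty\le aL$. For $k\ge2$,
\begin{equation*}
\norm{\delta y^k-\delta y^{k-1}}_\infty=a\norm{\delta z^k-\delta y^{k-1}}_\infty\le a^2(2L+G).
\end{equation*}
In $e_i^k-2e_i^{k-1}+e_i^{k-2}$, replacing $x^k$ and $x^{k-2}$ by $x^{k-1}$ costs at most $4Hh\le4Ha^2$. A Taylor expansion at $y^{k-1}$ bounds the rest by $\Delta L(2L+G)a^2+\Delta L^3a^2$. Hence $|\delta e_i^k-\delta e_i^{k-1}|\le Ba^2$.

Let $\alpha^k=(e_i^k)_++\kappa|\delta e_i^k|+\kappa(\kappa+1)Ba^2$. For $k\ge2$,
\begin{equation*}
\alpha^k-\alpha^{k-1}\le|\delta e_i^k|+\kappa Ba^2\le|\delta e_i^{k-1}|+(\kappa+1)Ba^2\le\alpha^{k-1}/\kappa .
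\end{equation*}
Since $1+1/\kappa=1/\rho$, this gives $A_i^k\le A_i^{k-1}/\rho$. The inequality $\theta_i^k\le\theta_i^{k-1}/\rho$ holds for $k=1$ because $\theta_i^0=1$, and then for all $k$ by induction in \eqref{eq:weight}. For neighbors $i,j$ and $k\ge1$, it follows that
$\theta_j^k\ge\rho\theta_i^{k-1}\ge\rho^2\theta_i^k$.
Exchange $i$ and $j$ and use $\rho^{-2}-1=\sigma/(16H)$. For $k=0$ all weights are equal. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:safety}.} Suppose that the constraints hold on $[0,kh)$. Then $x^k\in\X$. Fix $i$, and compare $u^k$ with the vector $(1-\theta_i^k)y^k+\theta_i^k\bar y^k$, which uses one weight for all blocks. Convexity, Lemmas~\ref{lem:backup} and \ref{lem:weights}, and \eqref{eq:speed} give, for $t\in[kh,(k+1)h)$,
\begin{equation*}
c_i(x(t),u^k)\le(1-\theta_i^k)e_i^k-\frac\sigma8\theta_i^k+H\max_{j\in\Nb_i}|\theta_j^k-\theta_i^k|+2Hh
\le(1-\theta_i^k)e_i^k-\frac{\sigma}{16}\theta_i^k+2Hh .
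\end{equation*}
If $\theta_i^k=1$, the right side is nonpositive because $2Hh\le\sigma/16$. Otherwise $A_i^k<1$, and \eqref{eq:alarm} gives $\frac{\sigma}{16}\theta_i^k\ge(e_i^k)_++Ba^2\ge(e_i^k)_++2Hh$. The right side is again nonpositive. Induction on $k$ finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}}
Let $V(x)=\min_{u\in\U}F(x,u)$ and $V^k=V(x^k)$, and let $p^k$ be the minimizer at $x^k$. Strong convexity gives
\begin{equation*}
E^k\triangleq F(x^k,y^k)-V^k\ge\norm{y^k-p^k}^2 .
\end{equation*}
By Lemma~\ref{lem:basic} and \eqref{eq:speed},
\begin{equation}
|V(x(t))-V(x(s))|\le CN|t-s|.\label{eq:Vlip}
\end{equation}
For $|l-k|\le2n$, inequality \eqref{eq:joint} and the optimality of $p^k$ give
\begin{equation}
\tfrac12\norm{p^l-p^k}^2\le V^l-V^k-\ip{\nabla_xF(x^k,p^k)}{x^l-x^k}+CN\tau^2\le CN\tau .\label{eq:pmove}
\end{equation}
For $k\ge1$ and $1\le j\le2n$, integrating $\dot x(t+jh)-\dot x(t)$ over $[(k-1)h,kh)$ gives
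\begin{equation}
\norm{\delta x^{k+j}-\delta x^k}_1\le Ch\Big(N\tau^\beta+\norm{u^{k+j-1}-u^{k-1}}_1\Big).\label{eq:accel}
\end{equation}

Let $\avg_j$ denote the mean over $j=0,\dots,2n-2$. Define
\begin{equation*}
w^k=\avg_jp^{k+j},\qquad\Phi^k=E^k+\tfrac12\norm{z^k-w^k}^2 .
\end{equation*}
The future minimizers enter only the analysis. For a sequence $s$, define
\begin{equation*}
(\D s)^k=(1-a)s^{k-1}-s^k+a\avg_js^{k+j}.
\end{equation*}
Because $a\avg_jj=a(n-1)=1-a$, this operator annihilates affine sequences. More precisely,
\begin{equation}
(\D s)^k=\sum_{j=1}^{2n-2}\omega_j\big(\delta s^{k+j}-\delta s^k\big),\qquad
\omega_j=a\,\frac{2n-1-j}{2n-1}\ge0,\qquad\sum_j\omega_j=1-a .\label{eq:D}
\end{equation}

\begin{lemma}[Drift Cancellation]\label{lem:recursion}
For $k\ge1$,
\begin{equation}
\Phi^k\le\Big(1-\frac a2\Big)\Phi^{k-1}+(\D V)^k+C\norm{(\D x)^k}_1+a\norm{p^{k+2n-2}-p^{k-1}}^2+CaN\tau^2 .\label{eq:recursion}
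\end{equation}
\end{lemma}

\emph{Proof.} Let $\ell(z)=F(x^k,v^k)+\ip{\nabla_uF(x^k,v^k)}{z-v^k}$. The point $z^k$ minimizes over $\U$ the $1$-strongly convex function
\begin{equation*}
\Psi(z)=a\ell(z)+\tfrac a2\norm{z-v^k}^2+\tfrac{1-a}{2}\norm{z-z^{k-1}}^2 .
\end{equation*}
One has $y^k-v^k=a\,\delta z^k$ and $(G+H/\mu)a^2\le1/2\le1-a$. By Lemma~\ref{lem:basic},
\begin{equation*}
F(x^k,y^k)\le\ell(y^k)+\tfrac{1-a}{2}\norm{\delta z^k}^2\le(1-a)\ell(y^{k-1})+\Psi(z^k).
\end{equation*}
Since $\Psi(z^k)+\frac12\norm{z^k-w^k}^2\le\Psi(w^k)$, it follows that
\begin{equation}
\Phi^k+V^k\le(1-a)\Big[\ell(y^{k-1})+\tfrac12\norm{z^{k-1}-w^k}^2\Big]+a\Big[\ell(w^k)+\tfrac12\norm{w^k-v^k}^2\Big].\label{eq:static}
\end{equation}
This is the usual estimate for a fixed cost.

Put $\pi^k=\nabla_xF(x^k,v^k)$. Apply \eqref{eq:joint} with base point $(x^k,v^k)$, first to $(x^{k-1},y^{k-1})$ and then to each $(x^{k+j},p^{k+j})$. With Jensen's inequality in the second case,
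\begin{align*}
\ell(y^{k-1})&\le E^{k-1}+V^{k-1}-\ip{\pi^k}{x^{k-1}-x^k}+CNh^2,\\
\ell(w^k)+\tfrac12\norm{w^k-v^k}^2&\le\avg_j\Big[V^{k+j}-\ip{\pi^k}{x^{k+j}-x^k}\Big]+CN\tau^2 .
\end{align*}
Insert these in \eqref{eq:static} and use $h^2\le a\tau^2$:
\begin{equation*}
\Phi^k\le(1-a)\Big[E^{k-1}+\tfrac12\norm{z^{k-1}-w^k}^2\Big]+(\D V)^k-\ip{\pi^k}{(\D x)^k}+CaN\tau^2 .
\end{equation*}
Here $\norm{\pi^k}_\infty\le C$. Young's inequality with parameter $a/2$ gives
\begin{equation*}
\tfrac{1-a}{2}\norm{z^{k-1}-w^k}^2\le\big(1-\tfrac a2\big)\tfrac12\norm{z^{k-1}-w^{k-1}}^2+\tfrac1a\norm{\delta w^k}^2 .
\end{equation*}
Finally, $\delta w^k=(p^{k+2n-2}-p^{k-1})/(2n-1)$ and $1/(2n-1)\le a$. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:gap}.} By \eqref{eq:speed}, \eqref{eq:Vlip}, \eqref{eq:pmove} and \eqref{eq:D}, the last four terms in \eqref{eq:recursion} total at most $CaN\tau$. Since $\Phi^0\le CN$,
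\begin{equation}
\Phi^k\le CN\big(e^{-k/(2n)}+\tau\big).\label{eq:crude}
\end{equation}
This crude bound is used only at the start of a window.

Fix $I=\{k_0,\dots,k_1\}$ with $k_0\ge2n+1$, and define
\begin{gather*}
Z=N\big(\varepsilon|I|+1+ne^{-k_0/(2n)}\big),\qquad
S=\sum_{k=k_0-1}^{k_1}\Phi^k,\qquad\Theta=\sum_{k\in I}\norm{\theta^k}_1,\\
P=\max_{1\le j\le2n}\sum_{k\in I}\norm{p^{k+j}-p^k}^2,\qquad
Q=\max_{1\le j\le2n}\sum_{k\in I}\tau\norm{u^{k+j}-u^k}_1 .
\end{gather*}
For every $k\ge0$, a summand of $P$ or $Q$ is at most $CN\tau$. Since $n\tau\le1$, shifting or shortening $I$ by at most $2n$ indices changes these sums by at most $CN\le CZ$. This fact and \eqref{eq:scales} are used freely below. The aim is to bound $P$, $S$, $\Theta$ and $Q$ by $CZ$.

\emph{Step 1: motion of the minimizer.} Add the first inequality in \eqref{eq:pmove} for $l=k+j$ and $l=k-j$:
\begin{equation*}
\tfrac12\norm{p^{k+j}-p^k}^2\le\big(V^{k+j}-2V^k+V^{k-j}\big)+C\norm{x^{k+j}-2x^k+x^{k-j}}_1+CN\tau^2 .
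\end{equation*}
On summing over $I$, the first term telescopes to at most $2j$ differences $\pm(V^{l+j}-V^l)$. Their total is at most $CNn\tau\le CN$. For the second term, write
$x^{k+j}-2x^k+x^{k-j}=\sum_{l=k-j+1}^k(\delta x^{l+j}-\delta x^l)$,
and apply \eqref{eq:accel} with $jh\le2\tau$. This gives
\begin{equation}
P\le C(Z+Q).\label{eq:P}
\end{equation}

\emph{Step 2: optimization error.} Sum \eqref{eq:recursion} over $I$ and multiply by $2n$:
\begin{equation*}
S\le2n\Phi^{k_0-1}+2n\sum_{k\in I}(\D V)^k+Cn\sum_{k\in I}\norm{(\D x)^k}_1+C(P+Z).
\end{equation*}
The first term is at most $CZ$ by \eqref{eq:crude}. For each $j$ in \eqref{eq:D}, the sum $\sum_{k\in I}(\delta V^{k+j}-\delta V^k)$ telescopes to at most $2j$ terms of size $CNh$. The second term is therefore at most $CNn\tau\le CZ$. The third is at most $C(Z+Q)$ by \eqref{eq:accel} and \eqref{eq:D}. Hence
\begin{equation}
S\le C(Z+P+Q).\label{eq:S}
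\end{equation}

\emph{Step 3: cost of the repair.} Theorem~\ref{thm:safety} gives $x^k\in\X$. By Slater's condition, \eqref{eq:program} has Lagrange multipliers at $x^k$. By complementary slackness and Lemma~\ref{lem:multiplier}, they are at most $\Lambda-1$. The penalty vanishes at feasible points, so $V\le J^*$ on $\X$. Consequently
\begin{equation*}
J(x^k,y^k)+(\Lambda-1)\sum_i(e_i^k)_+\ge J^*(x^k)\ge V^k .
\end{equation*}
Together with $\psi_\mu(s)\ge\Lambda s_+-\mu\Lambda^2/2$, this gives $\sum_i(e_i^k)_+\le E^k+CNa^2$. Next,
\begin{equation*}
\norm{\delta e^k}_1\le C\big(Nh+a\norm{z^k-y^{k-1}}_1\big)\le C\big(Na^2+\norm{z^k-y^{k-1}}^2\big).
\end{equation*}
Inserting $w^k$ and $p^{k-1}$ between $z^k$ and $y^{k-1}$ shows that
\begin{equation*}
\norm{z^k-y^{k-1}}^2\le6\Phi^k+3\avg_j\norm{p^{k+j}-p^{k-1}}^2+3\Phi^{k-1}.
\end{equation*}
Thus $\sum_{k\in I}\norm{A^k}_1\le C(Z+S+P)$. Unrolling \eqref{eq:weight} back to $\theta^{k_0-1}$, whose entries are at most $1$, gives
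\begin{equation*}
\theta_i^k\le\rho^{k-k_0+1}+\sum_{r=0}^{k-k_0}\rho^r\sum_{j:\,\dist(i,j)\le r}A_j^{k-r}.
\end{equation*}
Sum over $i$ and $k\in I$, and use Assumption~\ref{as:growth}:
\begin{equation}
\Theta\le CN+\Gamma\sum_{k\in I}\norm{A^k}_1\le C(Z+S+P).\label{eq:Theta}
\end{equation}

\emph{Step 4: closing the loop.} By \eqref{eq:input} and $0\le\theta_i^k\le1$,
$\norm{u^k-p^k}^2\le2L^2\norm{\theta^k}_1+2E^k$.
For every $\eta>0$ and every block vector $v$,
\begin{equation*}
\tau\norm{v}_1\le\tau\sqrt N\norm{v}\le\eta\norm{v}^2+\frac{N\tau^2}{4\eta}.
\end{equation*}
Apply this to $v=(u^{k+j}-p^{k+j})+(p^{k+j}-p^k)+(p^k-u^k)$ whenever $k$ and $k+j$ both lie in $I$. The remaining at most $2n$ indices contribute at most $CN$. Hence
\begin{equation*}
Q\le C\eta(\Theta+S+P)+(C+\eta^{-1})Z,
\end{equation*}
with $C$ independent of $\eta$. By \eqref{eq:P}--\eqref{eq:Theta}, $\Theta+S+P\le C(Z+Q)$. All the sums are finite, so a sufficiently small constant $\eta$ gives $Q\le CZ$. Therefore
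\begin{equation}
S+\Theta\le CZ.\label{eq:closed}
\end{equation}

\emph{Step 5: the gap.} Let $s\in[kh,(k+1)h)$. Then $J^*(x(s))\ge V(x(s))\ge V^k-CNh$. Since $\psi_\mu\ge0$, also $J(x(s),u^k)\le F(x^k,y^k)+L^2\norm{\theta^k}_1+CNh$. Thus
$N\Gap(s)\le E^k+L^2\norm{\theta^k}_1+CNh$,
and \eqref{eq:closed} gives
\begin{equation*}
\int_{k_0h}^{(k_1+1)h}\Gap(s)\,ds\le\frac{ChZ}{N}=C\big(\varepsilon h|I|+h+\tau e^{-k_0/(2n)}\big).
\end{equation*}
Take $k_0=\max\{2n+1,\lfloor t/h\rfloor\}$ and $k_1=\lfloor(t+T)/h\rfloor$, omitting this part if $k_1<k_0$. Then $h|I|\le T+2h$ and $e^{-k_0/(2n)}\le2e^{-t/(2\tau)}$.

Any part of $[t,t+T]$ not yet covered lies in $[0,3\tau]$, and exists only if $t\le3\tau$. Since $0\le\Gap\le L^2$, it contributes at most $C\tau e^{-t/(2\tau)}$. This proves \eqref{eq:main}. \hfill$\square$

\end{document}
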